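# On the Choice of Null Space Basis in the Generalized Byrd-Schnabel Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Byrd-Schnabel algorithm, for problems with $n$ variables and $t$ equality constraints, carries its reduced Hessian approximation from one null space to the next by a formula that does not depend on the bases used. Coleman generalized this formula by replacing a multiple of the identity with a symmetric matrix $C$. We consider the generalized algorithm with unit steps and DFP or BFGS updates, and allow any rule, continuous or not, that computes an orthonormal basis from the current constraint gradients alone. For fixed $C$, some such rule gives local 2-step Q-superlinear convergence on every regular problem if and only if $C$ differs from a multiple of the identity by a matrix of rank at most $\nu$. Here $\nu$ is one less than the Radon-Hurwitz number of $n$ if $t=1$, is 1 if $(n,t)$ is $(7,2)$ or $(8,3)$, and is 0 otherwise. Some rule allows the formula to be omitted altogether if and only if $n-t=1$ or $(n,t)$ is $(4,1)$ or $(8,1)$. In all remaining cases, every rule has a $C^\infty$ problem on which certain runs, with arbitrarily accurate initial data, converge only linearly.

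**Key words.** constrained optimization, null space basis, reduced Hessian, superlinear convergence, vector fields on spheres.

## 1 Introduction

A reduced Hessian method stores its curvature information relative to a basis that changes at each iteration. Let the problem be

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^t$ and $1\le t<n$. Put $m=n-t$ and $L(x,\lambda)=f(x)-c(x)^T\lambda$, and let $A(x)$ be the $n\times t$ matrix of constraint gradients. The method maintains an $m\times m$ approximation $B_k$ to $Z_k^T\nabla_x^2L\,Z_k$, where the columns of $Z_k$ are an orthonormal basis for the null space of $A(x_k)^T$.

The superlinear convergence results of Coleman and Conn [9] and of Nocedal and Overton [16] require the basis to vary smoothly. Coleman and Sorensen [11] observed that the Householder factorization need not provide this. Byrd and Schnabel [7] showed by topological arguments that in general no continuous function of $A$ provides a basis. They proposed to transform $B_k$ before updating it, replacing it by

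$$\bar B_k=T_k^T(B_k-C_k)T_k+C_k,\qquad T_k=Z_k^TZ_{k+1}, \tag{2}$$

with $C_k=\beta_kI$. The iterates are then independent of the bases, and Coleman and Liao [10] proved local 2-step Q-superlinear convergence for bounded $\beta_k$. They also remark that this rate persists for any bounded symmetric matrices $C_k$, a generalization due to Coleman [8].

The analysis in [10] assumes a smooth basis, which loses no generality when $C_k=\beta_kI$. For other $C_k$ the iterates do depend on the bases. Indeed, $C_k=B_k$ gives $\bar B_k=B_k$, so that there is no transformation at all. We therefore ask which matrices $C_k$ are admissible when the basis must be computed from $A(x_k)$.

Earlier work does not decide this. The theorems in [7] show that a hypothesis of the convergence theory cannot be met, but not that its conclusion fails: the update might repair the damage, or the iterates might meet a discontinuity only finitely often. Byrd and Nocedal [6] prove R-linear convergence of a line search BFGS method with arbitrary orthonormal bases, and restrict the bases to obtain a faster rate. The examples of Byrd [5] and Yuan [21] are still 2-step superlinear.

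We answer the question for a constant matrix $C$, for $C_k=B_k$, and for the class of all bounded sequences. The deciding object is the $n\times n$ matrix $Z(A)CZ(A)^T$. Section 2 states the algorithm. In section 3 we show that local Lipschitz continuity of this matrix suffices for the 2-step rate. In section 4 we show that a single discontinuity, of any kind, leads to a smooth problem with linearly convergent runs. In section 5 we determine when discontinuities can be avoided and deduce the main result, Theorem 5.3. For instance, with four or more constraints the only admissible constant matrices are the multiples of the identity chosen by Byrd and Schnabel.

## 2 The generalized Byrd-Schnabel algorithm

A *basis rule* is any function that assigns to each $n\times t$ matrix $A$ of rank $t$ an $n\times m$ matrix $Z(A)$ with $A^TZ(A)=0$ and $Z(A)^TZ(A)=I$. No regularity is assumed. We write $A_k=A(x_k)$ and $Z_k=Z(A_k)$.

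**Algorithm**

0. Given $x_0$ and a symmetric matrix $Q$, set $B_0=Z_0^TQZ_0$ and $k=0$.

1. Set $x_{k+1}=x_k+d_k$, where $d_k=h_k+v_k$ and
$$h_k=-Z_kB_k^{-1}Z_k^T\nabla f(x_k),\qquad v_k=-A_k(A_k^TA_k)^{-1}c(x_k).$$

2. Form $Z_{k+1}$, $T_k$ and a symmetric matrix $C_k$.

3. Form $\bar B_k$ by (2).

4. With $\hat x_k=x_{k+1}-Z_{k+1}Z_{k+1}^Td_k$ and $\lambda_{k+1}=(A_{k+1}^TA_{k+1})^{-1}A_{k+1}^T\nabla f(x_{k+1})$, put
$$s_k=Z_{k+1}^Td_k,\qquad y_k=Z_{k+1}^T[\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(\hat x_k,\lambda_{k+1})].$$
Set $B_{k+1}=\mathcal U(\bar B_k;s_k,y_k)$, or $B_{k+1}=\bar B_k$ if $s_k=0$.

5. Increase $k$ and return to step 1. □

Throughout, $\mathcal U(B;s,y)$ is a fixed one of the DFP and BFGS updates,

$$\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts},\qquad B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

Both commute with linear changes of variables, and both are unchanged if $s$ and $y$ are multiplied by the same nonzero scalar.

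For symmetric $C$ define

$$\Phi_C(A)=Z(A)\,C\,Z(A)^T.$$

Near a given full rank matrix $A_*$, let $\tilde Z(A)$ be a smooth orthonormal null space basis with $\tilde Z(A_*)=Z(A_*)=:Z_*$. Then $Z(A)=\tilde Z(A)R(A)$ with $R(A)$ orthogonal and $R(A_*)=I$. Write $R_k=R(A_k)$, $\tilde Z_k=\tilde Z(A_k)$ and $\tilde T_k=\tilde Z_k^T\tilde Z_{k+1}$, and put

$$\tilde B_k=R_kB_kR_k^T,\quad \hat B_k=R_{k+1}\bar B_kR_{k+1}^T,\quad \tilde s_k=R_{k+1}s_k,\quad \tilde y_k=R_{k+1}y_k.$$

**Lemma 2.1** *Steps 1 and 4 keep their form when $Z,B,\bar B,s,y$ are replaced by $\tilde Z,\tilde B,\hat B,\tilde s,\tilde y$. Step 3 becomes*

$$\hat B_k=\tilde T_k^T(\tilde B_k-R_kC_kR_k^T)\tilde T_k+R_{k+1}C_kR_{k+1}^T, \tag{3}$$

*or, equivalently,*

$$\hat B_k=\tilde T_k^T\tilde B_k\tilde T_k+\tilde Z_{k+1}^T[\Phi_{C_k}(A_{k+1})-\Phi_{C_k}(A_k)]\tilde Z_{k+1}. \tag{4}$$

**Proof.** Substitute $Z_k=\tilde Z_kR_k$ and $T_k=R_k^T\tilde T_kR_{k+1}$, and use the invariance of $\mathcal U$. □

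## 3 Superlinear convergence

We use the assumptions of [10] on the problem, and call a problem *regular* at $x_*$ if they hold.

A1: $x_*$ is a local minimizer of (1), with multiplier $\lambda_*$.

A2: $f$ and $c$ have Lipschitz continuous second derivatives near $x_*$.

A3: $A_*=A(x_*)$ has rank $t$.

A4: $H_*=Z_*^TW_*Z_*$ is positive definite, where $W_*=\nabla_x^2L(x_*,\lambda_*)$.

A basis rule is *safe* for a given choice of the $C_k$ if the following holds on every regular problem. Whenever $\|x_0-x_*\|$ and $\|Q-W_*\|$ are small enough, the iterates are well defined and converge to $x_*$ 2-step Q-superlinearly. Finite termination at $x_*$ is allowed. Norms are 2-norms unless marked otherwise.

The next proof is that of [10], which follows [4, 9, 13], with (4) as the only new ingredient.

**Theorem 3.1** *If $\Phi_C$ is locally Lipschitz, then $Z$ is safe for $C_k\equiv C$. If $\Phi_C$ is locally Lipschitz for every symmetric $C$, then $Z$ is safe for every bounded sequence $\{C_k\}$ and for $C_k=B_k$.*

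**Proof.** Let $e_k=\|x_k-x_*\|$ and $M=H_*^{1/2}$. Let $q_k=M\tilde s_k/\|M\tilde s_k\|$, with $q_k=0$ if $\tilde s_k=0$. Put $E_k=M^{-1}\tilde B_kM^{-1}-I$ for DFP and $E_k=M\tilde B_k^{-1}M-I$ for BFGS. The following estimates hold uniformly while $e_k$ and $\|E_k\|$ are small.

Taylor's theorem gives $\|d_k\|=O(e_k)$, $\|c(x_{k+1})\|=O(e_k^2)$ and $\|\tilde y_k-H_*\tilde s_k\|=O(e_k\|\tilde s_k\|)$. It also gives

$$Z_*^TW_*(x_{k+1}-x_*)=(H_*-\tilde B_k)\tilde s_k+O(\|c(x_k)\|+e_k^2),\qquad A_*^T(x_{k+1}-x_*)=O(e_k^2).$$

The combined coefficient matrix on the left is nonsingular by A3 and A4. Applying this at step $k+1$, we obtain

$$e_{k+2}=O\big((\|E_{k+1}q_{k+1}\|+e_k)\,e_k\big). \tag{5}$$

By (4), $\hat B_k=\tilde B_k+O(e_k)$. For varying $C_k$ we use here that $\Phi_C$ is linear in $C$, so that one Lipschitz constant serves for a bounded set of matrices $C$.

Updating $\tilde B_k$ with the pair $(\tilde s_k,H_*\tilde s_k)$ would replace $E_k$ by $(I-q_kq_k^T)E_k(I-q_kq_k^T)$. Since $\mathcal U$ is smooth, $E_{k+1}$ differs from this matrix by $O(e_k)$. Hence

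$$\|E_{k+1}\|_F\le\|E_k\|_F+O(e_k),\qquad \|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_kq_k\|^2+O(e_k).$$

If $e_0$ and $\|E_0\|$ are small enough, the first inequality and (5) show by induction that $\|E_k\|$ stays small and $e_{k+2}\le e_k/2$. Thus $\sum e_k<\infty$. The second inequality then gives $E_kq_k\to0$, and (5) gives $e_{k+2}=o(e_k)$. □

## 4 Loss of superlinear convergence

Suppose now that $\Phi_C$ is discontinuous at $A_*$. By compactness of the orthogonal group there are matrices

$$A^{(j)}\to A_*\quad\text{with}\quad R(A^{(j)})\to R,\qquad RCR^T\ne C. \tag{6}$$

In particular $m\ge2$ and $R\neq\pm I$. We treat two choices of $C_k$ together, and define maps $J_\pm$ for each.

- Case I: $C_k\equiv C$, and $J_\pm(G)=G\pm(RCR^T-C)$.
- Case II: $C_k=B_k$, and $J_+(G)=RGR^T$, $J_-(G)=R^TGR$.

By (3), as $j\to\infty$ the map $\tilde B_k\mapsto\hat B_k$ tends to $J_+$ if $(A_k,A_{k+1})=(A_*,A^{(j)})$. It tends to $J_-$ if $(A_k,A_{k+1})=(A^{(j)},A_*)$, and it is the identity if $A_k=A_{k+1}$.

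This suggests the following *model iteration* in $\mathbb R^m$, for a positive definite matrix $H$:

$$p_k=-G_k^{-1}Hu_k,\qquad u_{k+1}=u_k+p_k,\qquad G_{k+1}=\mathcal U(\hat G_k;p_k,Hp_k). \tag{7}$$

Here $\hat G_k=G_k$, except at certain steps called *switches*. At these $\hat G_k$ is alternately $J_+(G_k)$ and $J_-(G_k)$, beginning with $J_+$.

We choose $H$ and a plane $U$ as follows, with $\varepsilon>0$ small. Direct sums refer to $\mathbb R^m=U\oplus U^\perp$.

In case I, the symmetric matrix $RCR^T-C$ is nonzero and has trace zero. Let $U$ be spanned by eigenvectors for eigenvalues $\gamma_1>0$ and $-\gamma_2<0$. In this basis take $H=\varepsilon^{-1}(\mathrm{diag}(\gamma_1,\gamma_2)\oplus I)$.

In case II, $R$ has an invariant plane $U$ on which it is not $\pm I$. Choose a symmetric $S$ on $U$ that does not commute with $R|_U$. Normalize $S$ so that the traceless matrix $RSR^T-S$ has eigenvalues $\pm1$ on $U$, and take $H=(I+\varepsilon S)\oplus I$.

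In both cases the condition number of $H$ is bounded as $\varepsilon\to0$. The *scaled variables* are $H^{1/2}u$ and $H^{-1/2}GH^{-1/2}$. In them (7) holds with $H=I$, and on $U$ we have

$$\|J_\pm(G)-I-\varepsilon D_\pm\|\le2\|G-I\|+O(\varepsilon^2), \tag{8}$$

where $D_+$ and $D_-$ are fixed symmetric matrices, each with eigenvalues $1$ and $-1$. In case I they are $\pm\mathrm{diag}(1,-1)$, and in case II they are $RSR^T-S$ and $R^TSR-S$.

If $u_0\in U$ and $G_0$ is block diagonal, the same is true of all $u_k$ and $G_k$. The $U^\perp$-block does not affect $u_k$ or the $U$-block, and it changes only at switches. It is restored by every second switch, since $J_-=J_+^{-1}$. If it starts within $\varepsilon$ of $I$ in scaled variables, it stays within $O(\varepsilon)$ of $I$.

It remains to control the iteration in the plane. Without switches this iteration was studied by Powell [17]. The switches must keep $G_k$ inaccurate, and they must also keep successive steps from becoming parallel or orthogonal.

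**Lemma 4.1** *Let $\varepsilon$ be sufficiently small, and use scaled variables on $U$. Let $u_0\ne0$ and $G_0=I+b_0n_0n_0^T$, where $0<b_0\le\varepsilon/10$ and the unit vector $n_0$ is obtained by turning the direction of $u_0$ through $\pi/4$. One can place exactly one switch in each set $\{8i,\dots,8i+3\}$, $i\geq 0$, and none elsewhere, so that:*

*(i) $\|G_k-I\|\le2\varepsilon$, and the lines spanned by $p_k$ and $p_{k+1}$ meet at an angle $\pi/4+O(\varepsilon)$;*

*(ii) $0<\|u_{k+1}\|/\|u_k\|\le\varepsilon$ for all $k$, and this ratio is at least $\varepsilon/4000$ for $k\ge8$.*

**Proof.** Let $n^\perp$ denote $n$ turned through $\pi/2$. Suppose that

$$G_k=I+b_kn_kn_k^T,\qquad u_k=a_k(n_k-\tau_kn_k^\perp),\qquad \tau_k>0,$$

as is true for $k=0$ with $\tau_0=1$. Then

$$u_{k+1}=\frac{a_kb_k}{1+b_k}\,n_k,\qquad p_k=-a_k\Big(\frac{n_k}{1+b_k}-\tau_kn_k^\perp\Big).$$

A unit normal $n_{k+1}$ to $p_k$ is obtained by turning $n_k$ through the angle $\arctan\tau_{k+1}$, where

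$$\tau_{k+1}=\frac1{(1+b_k)\tau_k}.$$

Since $G_{k+1}p_k=p_k$, the assumed form persists at $k+1$. Note that $n_{k+1}$ does not depend on whether step $k$ is a switch. Both updates give

$$b_{k+1}=n_{k+1}^T(\hat G_k-I)n_{k+1}+O(\|\hat G_k-I\|^2). \tag{9}$$

With $\ell_k=(-1)^k\log\tau_k$ we also have

$$\ell_{k+1}=\ell_k+(-1)^k\log(1+b_k),\qquad \frac{\|u_{k+1}\|}{\|u_k\|}=\frac{|b_k|}{(1+b_k)\sqrt{1+\tau_k^2}}. \tag{10}$$

We show by induction that, for $k$ a multiple of 8,

$$0<|b_k|\le\varepsilon/10,\qquad|\ell_k|\le2\varepsilon. \tag{11}$$

Assume (11) and consider the next eight steps. As long as $|b_i|\le2\varepsilon$, (10) gives $\tau_i=1+O(\varepsilon)$, so each step turns $n_i$ through $\pi/4+O(\varepsilon)$. By (9), a step that is not a switch gives

$$b_{i+1}=(\tfrac12+O(\varepsilon))\,b_i. \tag{12}$$

Let $D$ be the matrix $D_\pm$ belonging to the next switch. For $j=k,\dots,k+3$ put $\omega_j=(-1)^{j+1}n_{j+1}^TDn_{j+1}$, computed with no switch at steps $k,\dots,j-1$. Up to $O(\varepsilon)$ these four numbers are $\pm\cos\varphi$ and $\pm\sin\varphi$ for some $\varphi$. We can therefore choose $j$ with $|\omega_j|\ge0.7$ and $\omega_j\ell_k\le0$, and we switch at step $j$.

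By (8), (9) and $|b_j|\le\varepsilon/10$, the number $(-1)^{j+1}b_{j+1}$ has the sign of $\omega_j$, and

$$0.49\,\varepsilon\le|b_{j+1}|\le1.21\,\varepsilon. \tag{13}$$

At least four steps of type (12) follow, so $0<|b_{k+8}|\le\varepsilon/10$. Next,

$$\ell_{k+8}-\ell_k=\sum_{i=k}^{j}(-1)^ib_i+\sum_{i=j+1}^{k+7}(-1)^ib_i+O(\varepsilon^2).$$

Each sum is alternating, with terms decreasing as in (12). The first has modulus at most $0.1\varepsilon$. The second has the sign of $\omega_j$ and modulus between $0.24\varepsilon$ and $1.21\varepsilon$. Hence $\ell_{k+8}-\ell_k$ has the sign of $\omega_j$ and modulus at most $1.4\varepsilon$. As $\omega_j\ell_k\le0$, this proves (11) for $k+8$.

Part (i) and the upper bound in (ii) now follow from (10) and (13). For $k\ge8$, $b_k$ arises from a value satisfying (13) by at most ten steps of type (12). This gives the lower bound. □

The rule $Z$ reproduces $J_\pm$ only approximately. The next lemma removes the resulting error exactly, so that it cannot accumulate.

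**Lemma 4.2** *There is $\delta_0>0$ with the following property. Let $G$ be symmetric with $\|G-I\|\le\delta_0$. Let $p,p'$ span the plane $U$, and let their lines meet at an angle in $[\pi/6,\pi/3]$. Then for each symmetric $B$ near $G$ there are vectors $y,y'$, tending to $p,p'$ as $B\to G$, such that*

$$\mathcal U(\mathcal U(B;p,y);p',y')\,u=\mathcal U(\mathcal U(G;p,p);p',p')\,u\qquad\text{for all }u\in U.$$

**Proof.** We may take $\|p\|=\|p'\|=1$. Consider $(y,y')\mapsto\mathcal U(\mathcal U(G;p,y);p',y')$ as a map into the symmetric matrices modulo those that annihilate $U$. By the implicit function theorem it suffices to show that its derivative at $(p,p')$ is onto. By compactness it suffices to do this for $G=I$.

At $(I;p,p)$ the derivative of either update with respect to $y$ has range $\{zp^T+pz^T:z\in\mathbb R^m\}$. At $(I;p',p')$ the derivative with respect to the matrix is $X\mapsto P'XP'$, where $P'=I-p'p'^T$. The range in question therefore consists of all matrices

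$$P'(zp^T+pz^T)P'+z'p'^T+p'z'^T,\qquad z,z'\in\mathbb R^m.$$

Since $P'p$ and $p'$ span $U$, it contains $zq^T+qz^T$ for every $z\in\mathbb R^m$ and $q\in U$. These matrices, together with those that annihilate $U$, span all symmetric matrices. □

We now build a problem around the model. Fitting a smooth function to a prescribed quasi-Newton trajectory is a familiar device; see [12, 15].

**Theorem 4.3** *Suppose that $\Phi_C$ is discontinuous for some symmetric $C$, and let either $C_k\equiv C$ or $C_k=B_k$. Then there are a constant $\theta>0$ and a $C^\infty$ problem, regular at $x_*=0$, with the following property. Every neighborhood of $(x_*,W_*)$ contains initial data $(x_0,Q)$ for which the $B_k$ are positive definite, $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

$$\theta\,\|x_k-x_*\|\le\|x_{k+1}-x_*\|\le\tfrac12\|x_k-x_*\|\qquad\text{for all }k\ge8. \tag{14}$$

**Proof.** Fix a small $\varepsilon$ and the corresponding $H$. Take a sequence of model runs from Lemma 4.1 whose $u_0$ and $b_0$ tend to zero, each starting with scaled $U^\perp$-block equal to $I$. We express them in unscaled variables and omit the index of the run. We shall perturb the quadratic program given by

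$$f_0(x)=\tfrac12x^TZ_*HZ_*^Tx,\qquad c_0(x)=A_*^Tx.$$

*The points.* Let $a$ be a unit vector in the range of $A_*$. With heights $w_k>0$ to be chosen, put

$$x_k=Z_*u_k+w_ka,\qquad x_k'=Z_*u_k+w_{k+1}a,\qquad d_k=x_{k+1}-x_k.$$

*Level* $k$ of a run consists of the balls of radius $r_k$ about $x_k$ and, if $k\ge1$, about $x_{k-1}'$. Both centers have height $w_k$.

Fix a smooth cutoff function $\chi$, supported in the unit ball and equal to 1 on the ball of radius $1/2$. A *bump* of size $\eta$ on the ball with center $z$ and radius $r$ is $\chi((x-z)/r)$ times an affine function whose value and derivative at $z$ have norm at most $\eta$.

List the levels of all the runs in one sequence, keeping the order within each run. Suppose that the $i$th item is level $k$ of some run. Choose, in this order:

- a height $w_k\le\|u_k\|$, less than a quarter of all earlier heights, with $\|A_*\|w_k\le\eta_{k-1}/2$ if $k\ge1$;
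- a radius $r_k\le w_k/4$, with $r_k\le\|p_{k-1}\|/4$ if $k\ge1$;
- a tolerance $\eta_k>0$ such that bumps of size $\eta_k$ and radius $r_k$ have all derivatives of order at most $i$ bounded by $2^{-i}$.

All the balls are disjoint and exclude the origin. A sum of bumps within these tolerances, one on each ball, converges uniformly with all its derivatives, and these all vanish at the origin. Adding such sums to $f_0$ and $c_0$ therefore gives a $C^\infty$ problem that is regular at $0$, with $\lambda_*=0$ and $W_*=Z_*HZ_*^T$.

*The data.* Suppose that matrices $A_k$ and vectors $\tilde y_k$ have been chosen. Starting from $\tilde B_0=G_0$, define $\tilde s_k=\tilde Z_{k+1}^Td_k$ and $\tilde B_{k+1}=\mathcal U(\hat B_k;\tilde s_k,\tilde y_k)$, with $\hat B_k$ given by (3). Put $\hat x_k=x_{k+1}-\tilde Z_{k+1}\tilde s_k$ and prescribe

$$\begin{aligned}A(x_k)&=A_k,&\qquad \nabla f(x_k)&=-\tilde Z_k\tilde B_k\tilde Z_k^Td_k,\\ c(x_k)&=-A_k^Td_k,&\qquad \nabla f(\hat x_k)&=\nabla f(x_{k+1})-\tilde Z_{k+1}\tilde y_k.\end{aligned} \tag{15}$$

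If $f$ and $c$ take these values, then every $\lambda_k$ is zero. Step 1 then produces $d_k$ and step 4 produces $\tilde y_k$, so by Lemma 2.1 the algorithm generates the points $x_k$. It remains to choose $A_k$ and $\tilde y_k$ so that (15) can be met by bumps within the tolerances.

*The induction.* We proceed in cycles of 16 steps. Assume that at the start of a cycle $A_k=A_*$ and $\tilde B_k$ is block diagonal, with its $U$-block equal to that of the model. Assume also that its scaled $U^\perp$-block is at distance less than $\varepsilon$ from $I$. Restart the model from $G_k=\tilde B_k$; this does not change the later points $u_k$.

The cycle contains two switches, at steps $k_1<k_2$, both among its first twelve steps. With $A^{(j)}$ from (6), take $A_k=A^{(j)}$ for $k_1<k\le k_2$, and $A_k=A_*$ otherwise. For the first fourteen steps take $\tilde y_k=H\tilde s_k$. As $j\to\infty$, the resulting $\tilde s_k$ and $\tilde B_k$ tend to $p_k$ and $G_k$.

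In the last two steps $\tilde s_k=p_k$ and $\hat B_k=\tilde B_k$. By Lemma 4.1(i) we may apply Lemma 4.2 in scaled variables. It provides the last two vectors $\tilde y_k$, tending to $Hp_k$ as $j\to\infty$, for which the final matrix agrees with the model on $U$. Being symmetric, this matrix is block diagonal. Its $U^\perp$-block tends to the block with which the cycle began. For large $j$ the inductive assumption is thus restored.

As $j\to\infty$ we also have $A_k\to A_*$ and $\hat x_k\to x_k'$. Since $-G_kp_k=Hu_k$, the gradients in (15) tend to $\nabla f_0(x_k)$ and $\nabla f_0(x'_k)$. Finally,

$$-A_k^Td_k-c_0(x_k)\to-w_{k+1}A_*^Ta,$$

and this limit has norm at most $\eta_k/2$. The data at the first point $x_k$ of a cycle equal their limiting values exactly.

Only finitely many conditions arise in a cycle. For large $j$, therefore, each $\hat x_k$ lies within $r_{k+1}/2$ of $x_k'$, and bumps within the tolerances realize (15). We may also keep each $\tilde B_k$ within $\varepsilon$ of $G_k$ in scaled variables. Fix such a $j$ and pass to the next cycle.

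The initial data $x_0$ and $Q=Z_*G_0Z_*^T$ of the successive runs tend to $0$ and $W_*$. The scaled matrices $\tilde B_k$ are $I+O(\varepsilon)$. Since $\|u_k\|\le\|x_k\|\le\sqrt2\|u_k\|$ and the condition number of $H$ is bounded, Lemma 4.1(ii) gives (14) when $\varepsilon$ is small enough. □

## 5 Existence of safe basis rules

Write $n=2^{4a+b}q$ with $q$ odd and $0\le b\le3$. The Radon-Hurwitz number of $n$ is $\rho(n)=8a+2^b$. Define

$$\nu(n,t)=\begin{cases}\rho(n)-1&\text{if }t=1,\\ 1&\text{if }(n,t)=(7,2)\text{ or }(8,3),\\ 0&\text{otherwise,}\end{cases}\qquad\quad r(C)=\min_{\beta\in\mathbb R}\operatorname{rank}(C-\beta I).$$

Let $V_{n,t}$ be the Stiefel manifold of $n\times t$ matrices with orthonormal columns. It is simply connected for $m\ge2$. Let $N$ be the vector bundle over $V_{n,t}$ whose fiber at $A$ is the null space of $A^T$. We use three classical results.

T1 (Hurwitz, Radon, Adams [1]). The sphere $S^{n-1}$ has at most $\rho(n)-1$ pointwise independent continuous tangent fields. There are matrices $K_1,\dots,K_{\rho(n)-1}$ such that $x,K_1x,\dots,K_{\rho(n)-1}x$ are orthonormal for every unit vector $x\in\mathbb R^n$.

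T2 (Eckmann [14], Whitehead [20]). If $t\ge2$ and $m\ge2$, then $N$ has a continuous unit section only for $(n,t)=(7,2)$ and $(8,3)$. In these cases a multilinear vector cross product supplies one [3].

T3 (Borel [2]). There are nonzero classes $\xi_j\in H^j(V_{n,t};\mathbb Z_2)$, $n-t\le j\le n-1$. They are preserved under pullback by the projection $V_{n,t+1}\to V_{n,t}$, and $Sq^2\xi_j=\binom j2\xi_{j+2}$ for $j+2\le n-1$.

For $m\ge2$ the number of independent sections of $N$ is known to be $\nu(n,t)$; see also [19]. We need the corresponding bound for arbitrary splittings of $N$. For spheres the reduction to sections is classical [18, §27], and the same argument applies to any suspension.

**Lemma 5.1** *Let $Y$ be the suspension of a connected finite complex $X$. Suppose that a real vector bundle of rank $m$ over $Y$ is a direct sum of subbundles of ranks $m_1\ge\dots\ge m_l$. Then it has $m-m_1$ pointwise independent sections.*

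**Proof.** As $X$ is connected, the summands have clutching maps $X\to SO(m_i)$. The clutching map of the sum is the pointwise product of these maps, each placed in its own diagonal block of $SO(m)$. Each factor is conjugate, by a fixed element of $SO(m)$, to a map into $SO(m_1)\times\{I\}$. Since $SO(m)$ is connected, these conjugations do not change homotopy classes. So the product is homotopic to a map into $SO(m_1)\times\{I\}$. □

**Theorem 5.2** *If $\Phi_C$ is continuous for some basis rule, then $r(C)\le\nu(n,t)$. Conversely, if $r(C)\le\nu(n,t)$, then $\Phi_C$ is smooth for some basis rule.*

**Proof.** Put $r=r(C)$, and first let $r\le\nu(n,t)$. Write

$$C=\beta I+V\,\mathrm{diag}(\gamma_1,\dots,\gamma_r,0,\dots,0)\,V^T$$

with $V$ orthogonal. There are smooth orthonormal null vectors $z_1(A),\dots,z_r(A)$ of $A^T$. For $t=1$ take $z_i=K_iA/\|A\|$, and in the two exceptional cases take the normalized cross product of the columns of $A$. Complete these in any way to an orthonormal basis $[z_1,\dots,z_m]$ of the null space, and set $Z(A)=[z_1,\dots,z_m]V^T$. Then

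$$\Phi_C(A)=\beta\,(I-A(A^TA)^{-1}A^T)+\sum_{i\le r}\gamma_iz_iz_i^T,$$

which is smooth.

Now suppose that $\Phi_C$ is continuous. We may assume $r\ge1$, so that $m\ge2$. On each fiber of $N$, $\Phi_C$ is a symmetric operator with the same eigenvalues as $C$. Its spectral projections are fixed polynomials in this operator, so they are continuous. They split $N$ into subbundles, the largest of which has rank $m-r$.

Fixing the first $t-1$ columns of $A$ gives a sphere $S^m\subset V_{n,t}$ on which $N$ is the tangent bundle. Lemma 5.1 and T1 give

$$r\le\rho(m+1)-1. \tag{16}$$

This settles $t=1$. Let $t\ge2$. By (16), $m$ is odd.

If $m\equiv1\pmod4$, then (16) gives $r=1$, so $N$ has a line subbundle. This subbundle is trivial because $V_{n,t}$ is simply connected. By T2, $(n,t)$ is $(7,2)$ or $(8,3)$, as required.

If $m\equiv3\pmod4$, fix the first $t-2$ columns and restrict $N$ to $V_{m+2,2}$. The $(m+1)$-skeleton $Y$ of this manifold is $S^m$ with one $(m+1)$-cell attached by a map of degree two. It is homotopy equivalent to the suspension of a connected complex. By Lemma 5.1, $N$ has a unit section over $Y$. Hence the inclusion $\iota:Y\to V_{m+2,2}$ lifts to a map $\sigma:Y\to V_{m+2,3}$. Now $\binom{m-1}2$ is odd and $H^{m-1}(Y;\mathbb Z_2)=0$, so T3 gives

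$$\iota^*\xi_{m+1}=\sigma^*\xi_{m+1}=Sq^2\sigma^*\xi_{m-1}=0.$$

This is impossible, since restriction to the $(m+1)$-skeleton is injective on $H^{m+1}$. □

Combining the last three sections gives the main result.

**Theorem 5.3** *Let $1\le t<n$, and let the algorithm use either the DFP or the BFGS update.*

*(i) A basis rule that is safe for $C_k\equiv C$ exists if and only if $r(C)\le\nu(n,t)$.*

*(ii) A basis rule that is safe with step 3 omitted, that is, for $C_k=B_k$, exists if and only if $n-t=1$ or $(n,t)$ is $(4,1)$ or $(8,1)$. The same condition is necessary and sufficient for one rule to be safe for all bounded sequences $\{C_k\}$.*

*(iii) If the condition in (i) or (ii) fails, then for every basis rule the corresponding algorithm has the linearly convergent runs of Theorem 4.3 on some regular $C^\infty$ problem.*

**Proof.** If $r(C)\le\nu(n,t)$, Theorems 5.2 and 3.1 provide a safe rule. Otherwise $\Phi_C$ is discontinuous for every rule, and Theorem 4.3 applies. This proves (i) and the corresponding part of (iii).

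If $m=1$, every $\Phi_C$ is a multiple of the orthogonal projector onto the null space. If $t=1$ and $n$ is 4 or 8, then $\rho(n)=n$, and T1 gives a smooth basis rule. In these cases Theorem 3.1 applies.

In every other case $m-1>\nu(n,t)$. Take $C$ with distinct eigenvalues, so that $r(C)=m-1$. Then $\Phi_C$ is discontinuous for every rule, and Theorem 4.3 applies both to $C_k=B_k$ and to the bounded sequence $C_k\equiv C$. □

## 6 Concluding remarks

The usual Householder rule is safe for a constant $C$ only when $C$ is a multiple of the identity. To see this, let $t=1$ and let $A$ approach $(0,q^T)^T$, where $\|q\|=1$, from the two sides of the hyperplane on which its first entry vanishes. The two limiting bases are

$$Z_\pm=\begin{pmatrix}\mp q^T\\ I-qq^T\end{pmatrix},\qquad Z_+^TZ_-=I-2qq^T.$$

Continuity of $\Phi_C$ thus forces $C$ to commute with every reflection. For $t>1$, take the first $t-1$ columns of $A$ to be the first coordinate vectors and argue in the remaining coordinates.

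Coleman and Liao [10] also consider the variant in which $v_k$ is computed from $c(x_k+h_k)$. With smooth bases, its midpoints $x_k+h_k$ converge 1-step Q-superlinearly. Theorem 4.3 extends to this variant. Add to level $k$ a third ball, centered at $Z_*u_{k+1}+w_ka$. Require $w_k\le\|u_{k+1}\|$, reduce $r_k$ so that the three balls are disjoint, and prescribe $c(x_k+h_k)=-A_k^Td_k$. Then $\|x_k+h_k\|$ is comparable to $\|u_{k+1}\|$, so the midpoints also converge only linearly.

Finally, we note three limits of these results.

- A basis rule sees only the current $A_k$. Schemes that keep information from earlier factorizations, such as those in [11], can produce a locally smooth basis and are not covered by Theorem 4.3.
- The problem in Theorem 4.3 is constructed from the rule, and the slow runs exhibited form a countable family. We do not show that slow convergence occurs on a set of positive measure.
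- For an individual rule we leave open the case in which $\Phi_C$ is continuous but not locally Lipschitz. By Theorem 5.2 this gap does not affect the classification.
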